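# Error-Bars for Belief Net Inference from One Exact Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rows of a belief net's conditional probability tables have independent Dirichlet distributions, the response to a query is a random variable. Van Allen, Greiner and Hooper gave a formula for its approximate variance, and a theorem that the standardized response is asymptotically normal. This paper derives both from one exact identity, which writes the error in the response as a ratio of two polynomials in independent gamma variables. The proof needs no derivatives of the query, no Dirichlet covariances and no multivariate limit theorem. The identity also shows that the theorem as printed has exceptions, when the rows concentrate at very different rates. We give a necessary and sufficient condition for its conclusion, so the proof covers every case in which that conclusion is true.

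## 1 Introduction

A belief net whose parameters are learned from data gives uncertain answers. Van Allen, Greiner and Hooper [VGH01] proposed reporting each response $Q$ with an error-bar, built from an explicit approximate variance $\tilde\sigma_Q^2$. Their Theorem 1 asserts that $Q$, centered and divided by $\tilde\sigma_Q$, tends to a standard normal whenever the posterior means are fixed and positive and all the Dirichlet parameters tend to infinity.

Their proof applies the Delta method and imports four results: a formula for the derivatives of a query, the Dirichlet covariance matrix, the multivariate normal limit of the Dirichlet distribution, and an identity for the mean of $Q$. This paper uses none of them. We draw one value from *every* table row, including the rows the net never consults, and write the Dirichlet rows as normalized gamma variables. The normalizing constants then cancel from the query. What remains is to multiply out a product.

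The printed statement needs two corrections.

- It treats the posterior mean of $Q$ as equal to the response computed from the mean parameters. For conditional queries the two usually differ [HAGH09]. We prove the limit for both centers.
- It allows unrelated growth rates for all choices of means, and in that generality it is false. We prove it under a condition that is also necessary. The condition holds for almost all means at arbitrary rates, and for all means at comparable rates, as when a training sample grows.

Section 2 sets up the two representations. Section 3 states and proves the theorem. Section 4, which that proof does not use, shows that the condition is mild and cannot be weakened. Section 5 discusses earlier work.

## 2 Belief nets and gamma variables

Fix a finite directed acyclic graph. Each node $v$ carries a variable $X_v$ with a finite domain, and $F_v$ is the vector of its parent variables. A *row* is a pair $r=(v,f)$, where $f$ is a value of $F_v$. A *table* $\theta$ gives each row a probability vector with positive entries $\theta_{r,x}=\Pr\{X_v=x\mid F_v=f,\theta\}$.

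The net can be sampled as follows (cf. [Poo93]). Independently for every row $r$, draw a value $Y_r$ with $\Pr\{Y_r=x\}=\theta_{r,x}$. Then visit the nodes, parents first, and set
$$X_v=Y_{(v,F_v)}.$$
The rule producing $X$ from $Y$ does not involve $\theta$.

Under the posterior, the rows of the random table $\Theta$ are independent Dirichlet vectors with parameters
$$\alpha_{r,x}=n_r\,\mu_{r,x}.$$
Here $\mu$ is the table of means, and $n_r=\sum_x\alpha_{r,x}$ is the *weight* of the row, written $\alpha_{v,\cdot|f}$ in [VGH01]. We use the standard construction of this distribution. Take independent gamma variables $G_{r,x}$ with shape $\alpha_{r,x}$ and scale 1, and normalize each row. With $U_{r,x}=G_{r,x}/\alpha_{r,x}$, this reads
$$\Theta_{r,x}=\frac{\mu_{r,x}U_{r,x}}{\sum_{x'}\mu_{r,x'}U_{r,x'}}. \tag{1}$$

Write $\mathbb E$ for expectation over the gamma variables. Dropping subscripts, $U$ has mean 1 and variance $1/\alpha$. Put $Z=\sqrt\alpha\,(U-1)$. As $\alpha\to\infty$, the gamma integral gives
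$$\mathbb E\,U^{-2}=\frac{\alpha^2}{(\alpha-1)(\alpha-2)}\to1,\qquad
\log\mathbb E\,e^{tZ}=-t\sqrt\alpha-\alpha\log\Bigl(1-\frac t{\sqrt\alpha}\Bigr)\to\frac{t^2}2, \tag{2}$$
the second limit being uniform for bounded $t$.

## 3 Asymptotic Normality of Query Responses

Let $H$ and $E$ be subvectors of $X$, with legal assignments $h$ and $e$. The query and its response are
$$q(\theta)=\Pr\{H=h\mid E=e,\theta\},\qquad Q=q(\Theta).$$

Write $\langle\cdot\rangle$ for the average over $Y$ drawn from the table $\mu$, conditional on $E=e$. This is a finite weighted average with nonrandom weights. Put
$$g=\mathbf 1\{H=h\}-q(\mu),$$
so that $\langle g\rangle=0$. For $r=(v,f)$, let
$$b_{r,x}=\langle g\,\mathbf 1\{X_v=x,\,F_v=f\}\rangle,\qquad b_r=\sum_x b_{r,x}.$$
In the notation of [VGH01], $b_{r,x}=p_v(h,x,f\,|\,e)-p(h\,|\,e)\,p_v(x,f\,|\,e)$. Their approximate variance is therefore
$$\tilde\sigma_Q^2=\sum_r\frac{A_r-B_r}{n_r+1},\qquad A_r=\sum_x\frac{b_{r,x}^2}{\mu_{r,x}},\qquad B_r=b_r^2. \tag{3}$$

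Call a set $S$ of rows *active* if $q(\theta)\ne q(\mu)$ for some table $\theta$ that agrees with $\mu$ outside $S$. Put $n_S=\prod_{r\in S}n_r$.

**Theorem 1** *Let $\mu$ be fixed, let $\min_r n_r\to\infty$, and suppose $\tilde\sigma_Q>0$. If*
$$n_S\,\tilde\sigma_Q^2\to\infty\quad\text{for every active set $S$ with $|S|\ge2$}, \tag{C}$$
*then both $(Q-q(\mu))/\tilde\sigma_Q$ and $(Q-\mathbb EQ)/\tilde\sigma_Q$ have a standard normal limit in distribution.*

**Proof.** *The identity.* Let $L=\prod_r U_{r,Y_r}$. By (1), the law of $Y$ under $\Theta$ is its law under $\mu$, multiplied by $L$ and by a factor that does not depend on $Y$. That factor cancels from a conditional probability, so
$$Q-q(\mu)=\frac NM,\qquad N=\langle gL\rangle,\quad M=\langle L\rangle. \tag{4}$$
Write each $U$ as $1+(U-1)$ and multiply out. Since $\langle g\rangle=0$,
$$N=\sum_{S\neq\emptyset}\ \sum_{y}c_{S,y}\prod_{r\in S}(U_{r,y_r}-1),\qquad c_{S,y}=\langle g\,\mathbf 1\{Y_S=y\}\rangle, \tag{5}$$
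where $y$ ranges over the values of $Y_S=(Y_r)_{r\in S}$. Products over distinct sets of independent centered variables are orthogonal. Hence $\mathbb EN=0$ and
$$\tau^2:=\mathbb EN^2=\sum_{S\ne\emptyset}\frac{\kappa_S}{n_S},\qquad \kappa_S=\sum_y\frac{c_{S,y}^2}{\prod_{r\in S}\mu_{r,y_r}}. \tag{6}$$
Moreover, $\kappa_S>0$ exactly when $S$ is active. Indeed, (4) holds for arbitrary positive numbers $U_{r,x}$. Setting those outside $S$ to 1 gives $N=\sum_y c_{S,y}\prod_{r\in S}U_{r,y_r}$, which vanishes identically exactly when all its coefficients do.

*The linear terms.* Let $D$ be the part of (5) with $|S|=1$. Fix $r=(v,f)$, and note that $F_v$ does not depend on $Y_r$. If $F_v=f$, then $Y_r=X_v$. If not, $Y_r$ is never read, so $g\,\mathbf 1\{E=e,\,F_v\neq f\}$ is a function of the other draws. Thus
$$c_{r,x}=b_{r,x}+\mu_{r,x}\langle g\,\mathbf 1\{F_v\ne f\}\rangle=b_{r,x}-\mu_{r,x}b_r, \tag{7}$$
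and
$$\kappa_r=\sum_x\frac{(b_{r,x}-\mu_{r,x}b_r)^2}{\mu_{r,x}}=A_r-B_r.$$
So $s^2:=\mathbb ED^2=\sum_r(A_r-B_r)/n_r$ satisfies $s/\tilde\sigma_Q\to1$. Now $D/s$ is a linear combination of the finitely many independent $Z_{r,x}$, with coefficients whose squares sum to 1. By (2), its moment generating function tends to $e^{t^2/2}$. Hence $D/\tilde\sigma_Q$ has a standard normal limit.

*The error.* Jensen's inequality gives $\mathbb EM^{-1}\ge1/\mathbb EM=1$ and $M^{-2}\le\langle L^{-2}\rangle$. By independence and (2),
$$\mathbb E(M^{-1}-1)^2\le\langle\mathbb EL^{-2}\rangle-1\to0.$$
The Cauchy–Schwarz inequality then yields
$$\mathbb E\,|Q-q(\mu)-N|=\mathbb E\,|N(M^{-1}-1)|=o(\tau). \tag{8}$$
We have not yet used (C). By (6), it is equivalent to
$$\mathbb E(N-D)^2=\tau^2-s^2=\sum_{|S|\ge2}\frac{\kappa_S}{n_S}=o(\tilde\sigma_Q^2). \tag{9}$$
Together, (8) and (9) give $\mathbb E|Q-q(\mu)-D|=o(\tilde\sigma_Q)$, which proves the first limit. Since $\mathbb ED=0$, the same bound gives $\mathbb EQ-q(\mu)=o(\tilde\sigma_Q)$, which proves the second. □

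**Degenerate Case:** The assumption $\tilde\sigma_Q>0$ is implicit in [VGH01], and excludes only trivial queries. If $q(\mu)$ is 0 or 1, the evidence logically excludes or implies $H=h$, because every joint assignment has positive probability. Then $Q$ is constant and $\tilde\sigma_Q=0$.

Conversely, suppose $0<q(\mu)<1$. Choose a component $X_v$ of $H$ with $\pi=\langle\mathbf 1\{X_v=h_v\}\rangle<1$. Since
$$\sum_f b_{(v,f),h_v}=q(\mu)(1-\pi)>0,$$
some row $r$ of $v$ has $b_{r,h_v}>0$. For $x\ne h_v$ we have $b_{r,x}\le0$, so $b_r\le b_{r,h_v}$. As $X_v$ has at least two values, (7) gives $c_{r,h_v}\ge(1-\mu_{r,h_v})\,b_{r,h_v}>0$. Therefore $\kappa_r>0$ and $\tilde\sigma_Q>0$.

**Computational Issues:** The vector $Y$ and the expansion (5) are devices of the proof. The quantity to be computed is still (3), so the algorithm of [VGH01] is unaffected.

## 4 Range of Validity

Throughout this section, $0<q(\mu)<1$. We write $n_{\min}$ and $n_{\max}$ for the smallest and largest row weights, and let $n_{\min}\to\infty$.

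### 4.1 Results for Typical Posteriors

**Corollary 2** *Condition (C), and hence the conclusion of Theorem 1, holds*

*(a) for every $\mu$, if $n_{\max}=o(n_{\min}^2)$;*

*(b) for every $\mu$ outside a set of Lebesgue measure zero, whatever the growth rates.*

**Proof.** (a) For $|S|\ge2$ and $n_{\min}\ge1$,
$$n_S\tilde\sigma_Q^2\ge\frac{n_{\min}^2}{n_{\max}+1}\sum_r\kappa_r\to\infty.$$

(b) Each $\kappa_r$ is a rational function of $\mu$, so it is either identically zero or positive almost everywhere. In the first case $\{r\}$ is inactive at every table, so $q$ does not depend on row $r$. Thus, outside one null set, $\kappa_r>0$ for every row on which $q$ depends. An active set $S$ must contain such a row $r$. If $|S|\ge2$, then $n_S\tilde\sigma_Q^2\ge\kappa_r\,n_S/(n_r+1)\to\infty$. □

The proof of Theorem 1 also covers an actual training sample, where the means move. Fix the prior, and draw $m$ independent complete cases from a positive table $\theta^*$. Almost surely, $\mu\to\theta^*$ and each $n_r/m$ has a positive limit. The proof used the constancy of $\mu$ only to obtain $\alpha_{r,x}\to\infty$ and (9). The first still holds. So does the second: the $\kappa_S$ are continuous in $\mu$, so the sum in (9) is $O(m^{-2})$, while $m\tilde\sigma_Q^2$ has a positive limit.

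### 4.2 Results for a Parity Network

Some condition is needed. Take binary variables with the graph $X_1\to X_3\leftarrow X_2$, and the query $Q=\Pr\{X_3=1\mid\Theta\}$. Give each root row mean $(\frac12,\frac12)$ and weight $m$. Give each row of $X_3$ weight $m^3$, and let the mean probability of $X_3=1$ be $\frac34$ if $X_1=X_2$ and $\frac14$ otherwise. As $m\to\infty$, all hypotheses of Theorem 1 of [VGH01] hold. By independence, $\mathbb EQ=q(\mu)=\frac12$.

Both root rows have $b_{r,x}=0$ for each $x$. Each of the four other rows has $A_r=\frac1{64}$ and $B_r=\frac1{256}$. Hence
$$\tilde\sigma_Q^2=\frac3{64(m^3+1)}.$$
Let $T_i=\Pr\{X_i=1\mid\Theta\}$. Replacing the rows of $X_3$ by their means changes $Q$ by $O_P(m^{-3/2})$, so
$$Q-\tfrac12=(T_1-\tfrac12)(T_2-\tfrac12)+O_P(m^{-3/2}).$$
By Theorem 1 for a one-node net, each $2\sqrt m\,(T_i-\frac12)$ has a standard normal limit. So $4m(Q-\frac12)$ converges in distribution to a product of two independent standard normals, while $m\tilde\sigma_Q\to0$. It follows that $|Q-\frac12|/\tilde\sigma_Q\to\infty$ in probability. The coverage of the error-bar tends to zero at every nominal level.

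### 4.3 Results for Arbitrary Rates

**Theorem 3** *Let $\mu$ be fixed. If either $(Q-q(\mu))/\tilde\sigma_Q$ or $(Q-\mathbb EQ)/\tilde\sigma_Q$ has a standard normal limit, then (C) holds.*

**Proof.** By (5), $N/\tau$ is a linear combination of a fixed number of products of distinct $Z_{r,x}$, with coefficients whose squares sum to 1. Since $\mathbb EZ^4=3+6/\alpha$, the fourth moment of $N/\tau$ stays bounded. So $(N/\tau)^2$ is uniformly integrable.

Let $a$ be the center in question. By (8) and $\mathbb EN=0$, we have $(Q-a)/\tau-N/\tau\to0$ in probability. Note that $\tilde\sigma_Q\le s\le\tau$, and take any subsequence along which $\tilde\sigma_Q/\tau$ has a limit $\lambda$. Along it, $N/\tau$ converges in distribution to a centered normal with variance $\lambda^2$. Uniform integrability gives $\lambda^2=\lim\mathbb E(N/\tau)^2=1$. Thus $\tilde\sigma_Q/\tau\to1$, which implies (9) and hence (C). □

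### 4.4 Discussion

By Theorem 3, condition (C) costs no generality: Theorem 1 contains every true instance of the original statement. The gap in the original argument is the claim that the Taylor remainder is negligible beside the linear term. In the parity network, the two most uncertain rows are absent from the linear term and yet interact in the remainder. Section 4.1 shows that this does not affect the intended application, a fixed prior with a growing sample.

## 5 Related Work

The variance formula (3) and the normal limit are due to Van Allen, Greiner and Hooper [VGH01], who credit Kleiter [Kle96] with a related variance computation. The journal version [VSGH08] also uses the Delta method, as does later work on propagating variances [HKI+22]. We know of no earlier proof by another route. Our counterexample concerns the statement in [VGH01]; we have not checked it against the exact hypotheses of [VSGH08]. Hooper et al. [HAGH09] assume proportional row weights, a case of Corollary 2(a), and study the difference between $\mathbb EQ$ and $q(\mu)$.

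Our $D$ agrees to first order with the linear term of the Delta method. The saving lies in how it is found and controlled. Equation (7) replaces the derivative formula of [GGS97, Dar00]. A sum of squares replaces the covariance calculation. The scalar limit in (2) replaces the Dirichlet limit theorem of [Aki96]. The Taylor remainder gives way to finitely many orthogonal terms with known variances, and one estimate handles both centers.

The individual devices are old. Poole [Poo93] represents a belief net by independent choices. The gamma construction of the Dirichlet distribution is classical. That a query is a ratio of multilinear polynomials in the table entries is basic to sensitivity analysis [CGH97, Dar00]. Proving normality by discarding the higher terms of an orthogonal expansion is Hoeffding's projection method [Hoe48]. What we add is their combination in (4), where the unread rows make the normalizers cancel, and its consequences.

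Ballester-Ripoll and Leonelli [BL24] apply variance decompositions to uncertain belief net parameters. They motivate this with a three-node net, similar to that of Section 4.2, in which two parameters have small separate effects and a large joint effect. Failures of the Delta method at or near a vanishing gradient are well known in general [Kas15, CF19]. We have not seen condition (C) stated before.

## 6 Conclusion

**Further Extensions:** Identity (4) holds for any random table obtained by normalizing positive weights, so the argument may suit other posteriors. We have not treated means that approach zero, networks that grow, or the dependent rows produced by incomplete data.

**Contributions:** This paper obtains the variance formula and the normal limit for a belief net response by expanding one product of independent gamma variables. The proof applies to both natural centers. The same expansion shows that the unrestricted statement fails in some cases, and identifies exactly which ones.

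## References

[Aki96] Y. Akimoto. A note on uniform asymptotic normality of Dirichlet distribution. *Mathematica Japonica*, 44:25–30, 1996.

[BL24] R. Ballester-Ripoll and M. Leonelli. Global sensitivity analysis of uncertain parameters in Bayesian networks. arXiv:2406.05764, 2024.

[CF19] Q. Chen and Z. Fang. Inference on functionals under first order degeneracy. arXiv:1901.04861, 2019.

[CGH97] E. Castillo, J. M. Gutiérrez, and A. S. Hadi. Sensitivity analysis in discrete Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 27:412–423, 1997.

[Dar00] A. Darwiche. A differential approach to inference in Bayesian networks. In *UAI*, 2000.

[GGS97] R. Greiner, A. Grove, and D. Schuurmans. Learning Bayesian nets that perform well. In *UAI*, 1997.

[HAGH09] P. Hooper, Y. Abbasi-Yadkori, R. Greiner, and B. Hoehn. Improved mean and variance approximations for belief net responses via network doubling. In *UAI*, 2009. arXiv:1205.2642.

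[HKI+22] C. D. Hougen, L. M. Kaplan, M. Ivanovska, F. Cerutti, K. V. Mishra, and A. O. Hero III. SOLBP: Second-order loopy belief propagation for inference in uncertain Bayesian networks. arXiv:2208.07368, 2022.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[Kas15] M. Kasy. Uniformity and the delta method. arXiv:1507.05731, 2015.

[Kle96] G. Kleiter. Propagating imprecise probabilities in Bayesian networks. *Artificial Intelligence*, 88, 1996.

[Poo93] D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence*, 64:81–129, 1993.

[VGH01] T. Van Allen, R. Greiner, and P. Hooper. Bayesian error-bars for belief net inference. In *UAI*, 2001. arXiv:1301.2313.

[VSGH08] T. Van Allen, A. Singh, R. Greiner, and P. Hooper. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence*, 172, 2008.
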